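# A Short Proof of the Join Theorem for Parity Games

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a parity game, two players move a token through a finite digraph whose vertices carry priorities. The largest priority that recurs forever decides the play, and to solve the game is to find the winner from each vertex. The problem is central to model checking for the modal $\mu$-calculus [5].

Dittmann, Kreutzer and Tomescu [3] studied graph operations that preserve efficient solvability. Their main theorem concerns two hereditary classes of games, each solvable in polynomial time. It says that joins of games from these classes are solvable in polynomial time, provided the decomposition is given. If both classes are solvable in time $O(n^c)$ with $c\ge 3$, their proof gives the bound $O(n^{c+2})$.

We give a shorter proof under the same assumptions, with the bound $O(d^2n^c)$, where $d\le n$ is the number of distinct priorities.

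The proof in [3] has three layers. It introduces half-solving algorithms and converts them into solvers. It then half-solves joins with a single-player factor, deleting winning sets of both players until one player wins all that remains. Finally, it repeats that argument for general joins. We replace these layers by one identity for the winning region (Lemma 3.2). We guess that a certain set is won by a certain player, solve the game under this guess, and check the answer on a game with fewer priorities. If the check fails, we have learnt that another set is won by the opponent. The only result about games that we assume is positional determinacy.

Several ingredients come from earlier work. The observation on joins in Lemma 4.2, and the two subgames that it suggests solving, are from [3]. The check is the basic step of the algorithms of McNaughton [9] and Zielonka [10]. Jurdziński, Paterson and Zwick [7] also remove cheaply found winning sets before this step. Our pattern of three recursive calls, and its recurrence, appear in the algorithm of Lehtinen, Parys, Schewe and Wojtczak [8], whose first and third calls halve a precision parameter. In another direction, Gajarský et al. [4] treat games that are close to tournaments.

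General parity games are solvable in quasipolynomial time [1], and recent preprints report polynomial time. Comin [2], building on work of OpenAI and of Hajiaghayi and Mittal, states a bound of $O(n^{41})$ arithmetic operations. Such results imply polynomial solvability of joins, but they need much longer arguments and do not give the bounds above for small $c$. We do not use them.

The join theorem is proved in Sections 3 and 4. For completeness, Sections 5 and 6 cover the other two operations of [3], pasting and the addition of a vertex.

## 2 Preliminaries

All digraphs are finite. Two vertices are *adjacent* if an arc runs between them in at least one direction. A *dead end* is a vertex without successors. In running times, $n$ is the number of vertices and $d$ is the number of distinct priorities. Comparing priorities takes unit time.

## 3 Parity Games

### 3.1 Basic Definitions and Results

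A *parity game* $P=(V,V_\circ,V_\square,E,\Omega)$ consists of a digraph $(V,E)$, a partition of $V$ into the vertices owned by Player $\circ$ and by Player $\square$, and priorities $\Omega\colon V\to\mathbb N$. We also write $V(P)$ for $V$. The opponent of Player $i$ is $\bar i$. Even numbers *favour* $\circ$ and odd numbers favour $\square$.

The owner of the current vertex chooses a successor, and loses if there is none. An infinite play is won by the player favoured by the largest priority seen infinitely often. A strategy is *positional* if its choices depend only on the current vertex. *Positional determinacy* [5, Chapter 6] states that $V$ is partitioned into *winning regions* $W_\circ(P)$ and $W_\square(P)$, and that Player $i$ has one positional strategy that wins from all of $W_i(P)$. A play that follows a winning strategy cannot enter the opponent's region.

For $A\subseteq V$, the *subgames* $P\cap A$ and $P\setminus A$ are induced by $A$ and by $V\setminus A$. A class is *hereditary* if it is closed under taking subgames.

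The *attractor* $\mathrm{attr}_i(A)$ is obtained from $A$ by repeatedly adding vertices of $V_i$ with some successor in the set, and vertices of $V_{\bar i}$ with no successor outside it. It can be computed in time $O(n^2)$. From its vertices, Player $i$ can force the play into $A$ or into a dead end of the opponent. We write
$$P-_iA:=P\setminus \mathrm{attr}_i(A).$$
In this subgame, the vertices of Player $i$ keep all their successors, and Player $\bar i$ owns no dead end.

The following facts are standard [9, 10].

**Lemma 3.1.** *Let $P$ be a parity game, $i$ a player and $A\subseteq V$.*

- **(a)** *$W_{\bar i}(P-_iA)\subseteq W_{\bar i}(P)$.*
- **(b)** *If $A\subseteq W_i(P)$, then $W_{\bar i}(P-_iA)= W_{\bar i}(P)$.*
- **(c)** *Suppose that Player $i$ owns no dead end and that $A=\Omega^{-1}(p)$, where $p$ favours $i$ and no priority exceeds $p$. If $W_{\bar i}(P-_iA)=\emptyset$, then $W_{\bar i}(P)=\emptyset$.*

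*Proof.* The set $W_{\bar i}(P-_iA)$ consists of the vertices from which $\bar i$ can win $P$ while avoiding $A$. Indeed, a winning strategy in the subgame achieves this, because $i$ cannot leave the subgame. Conversely, a winning strategy that avoids $A$ must avoid $\mathrm{attr}_i(A)$, so it wins the subgame. This gives (a). It also gives (b), since winning strategies of $\bar i$ avoid $W_i(P)$.

For (c), suppose that $W_{\bar i}(P)\neq\emptyset$, and fix a positional winning strategy of $\bar i$ on this region. Plays following it stay in the region and never end. If $W_{\bar i}(P-_iA)=\emptyset$, then from every vertex of the region one of these plays reaches $A$. Hence one of them visits $A$ infinitely often. Player $i$ wins that play, a contradiction. □

In a *single-player game*, one player owns every vertex. That player wins exactly where a cycle with favourable largest priority is reachable. For each vertex $u$ of favourable priority, one graph search decides whether $u$ lies on a cycle with no priority above $\Omega(u)$. So these games are solvable in time $O(n^3)$.

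### 3.2 Guessing and Checking a Winning Region

Suppose we have one set for each player, and know that at least one player wins all of their set. The next lemma solves the game without being told which player this is.

**Lemma 3.2.** *Let $P$ be a nonempty parity game whose largest priority $p$ favours Player $i$. Let $A_\circ,A_\square\subseteq V$ satisfy*
$$A_\circ\subseteq W_\circ(P)\quad\text{or}\quad A_\square\subseteq W_\square(P).\tag{1}$$
*Put $D:=W_{\bar i}(P-_iA_i)$ and $Q:=P-_{\bar i}D$, and let $Z$ be the set of vertices of $Q$ with priority $p$. Then*
$$W_i(P)=\begin{cases}V(Q)&\text{if }W_{\bar i}(Q-_iZ)=\emptyset,\\[2pt] W_i(P-_{\bar i}A_{\bar i})&\text{otherwise.}\end{cases}$$

*Proof.* We use the three parts of Lemma 3.1. By (a) we have $D\subseteq W_{\bar i}(P)$, so $W_i(P)=W_i(Q)$ by (b).

In the first case, Player $i$ wins all of $Q$ by (c), which applies because $i$ owns no dead end in $Q$.

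In the second case, Player $\bar i$ wins some vertex in $Q$ by (a). This vertex lies in $W_{\bar i}(P)\setminus D$, so $A_i\not\subseteq W_i(P)$ by (b). Therefore $A_{\bar i}\subseteq W_{\bar i}(P)$ by (1), and (b) gives the formula. □

## 4 The Join of Two Parity Games

**Definition 4.1 ([3]).** *Let $P$ be a parity game and let $V=V'\cup V''$ be a partition. Write $V'_i:=V'\cap V_i$ and $V''_i:=V''\cap V_i$. Then $P$ is a* join *of $P\cap V'$ and $P\cap V''$ if every $x\in V'$ is adjacent to every $y\in V''$ that has a different owner. We call $(V',V'')$ its* decomposition. *The class $\mathsf{Join}(\mathcal C,\mathcal C')$ consists of all joins with $P\cap V'\in\mathcal C$ and $P\cap V''\in\mathcal C'$.*

Arcs between vertices of the same owner are unrestricted. We call $(V'_\circ,V''_\square)$ and $(V''_\circ,V'_\square)$ the two *cross pairs* of the join. The following observation is extracted from the proof of [3, Theorem 4.3].

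**Lemma 4.2.** *Each cross pair $(A_\circ,A_\square)$ satisfies (1).*

*Proof.* Otherwise there are $x\in A_\circ\cap W_\square(P)$ and $y\in A_\square\cap W_\circ(P)$. An arc $(x,y)$ would let $\circ$ win from $x$, and an arc $(y,x)$ would let $\square$ win from $y$. But $x$ and $y$ are adjacent. □

We can now prove the main theorem of [3], which is Theorem 4.10 there.

**Theorem 4.3.** *Let $\mathcal C$ and $\mathcal C'$ be hereditary classes of parity games, both solvable in time $O(n^c)$ with $c\ge3$. Every game in $\mathsf{Join}(\mathcal C,\mathcal C')$, given with its decomposition, can be solved in time $O(d^2n^c)$, and hence in time $O(n^{c+2})$.*

*Proof.* Every subgame of the input belongs to $\mathsf{Join}(\mathcal C,\mathcal C')$, with the inherited decomposition. Call a cross pair *active* if both of its sets are nonempty.

If no pair is active, then one of $V'_\circ,V''_\square$ is empty, and so is one of $V''_\circ,V'_\square$. Hence one of $V_\circ$, $V_\square$, $V'$, $V''$ is empty. The game is then a single-player game or lies in $\mathcal C$ or $\mathcal C'$, and we solve it directly in time $O(n^c)$.

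Otherwise we apply Lemma 3.2 to an active pair, as Lemma 4.2 permits. This gives Algorithm 1, in which $\mathrm{SOLVE}(\cdot)_j$ denotes the returned region of Player $j$.

---

**Algorithm 1:** $\mathrm{SOLVE}(P)$ returns both winning regions of a join.

1. If no cross pair of $P$ is active, solve $P$ directly and return the result.
2. Choose an active pair $(A_\circ,A_\square)$. Let $p$ be the largest priority and $i$ the player it favours.
3. Set $D\leftarrow \mathrm{SOLVE}(P-_iA_i)_{\bar i}$, then $Q\leftarrow P-_{\bar i}D$ and $Z\leftarrow V(Q)\cap\Omega^{-1}(p)$.
4. If $\mathrm{SOLVE}(Q-_iZ)_{\bar i}=\emptyset$, set $W_i\leftarrow V(Q)$.
5. Otherwise set $W_i\leftarrow\mathrm{SOLVE}(P-_{\bar i}A_{\bar i})_i$.
6. Return $W_i$ and $W_{\bar i}:=V(P)\setminus W_i$.

---

The subgames in lines 3 and 5 have fewer active pairs than $P$, because one set of the chosen pair has been deleted. The subgame in line 4 has fewer priorities. Neither quantity ever increases. So the algorithm terminates, and it is correct by Lemma 3.2.

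Let $N_k(d)$ be the largest total number of calls on a game with at most $k$ active pairs and at most $d$ priorities. Then $N_0(d)=N_k(0)=1$, and for $k,d\ge1$,
$$N_k(d)\le 1+2N_{k-1}(d)+N_k(d-1).$$
Thus $N_1(d)\le 3d+1$ and $N_2(d)\le 3d^2+6d+1$. A join has at most two active pairs, and each call takes time $O(n^c)$ apart from its recursive calls. □

If one factor is a single-player game, then at most one pair is active and the bound becomes $O(dn^c)$. This recovers [3, Theorem 4.3]. Taking the decomposition $(V_\circ,V_\square)$, we obtain the result of [3] on weak tournaments.

**Corollary 4.4.** *Parity games in which any two vertices with different owners are adjacent can be solved in time $O(dn^3)$. This includes all games on tournaments.*

## 5 Pasting of Parity Games

To *paste* two disjoint games is to identify a vertex of one with a vertex of the other that has the same owner and priority. As is implicit in [3, Definition 5.1], the identified vertices carry no loops. The next result is [3, Theorem 5.2]. Its proof is independent of Section 4 and is a condensed form of the argument given there.

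**Theorem 5.1.** *Let $\mathcal C$ be a hereditary class solvable in time $O(n^c)$ with $c\ge2$. Games obtained from members of $\mathcal C$ by repeated pasting can be solved in time $O(n^{c+1})$.*

*Proof.* In such a game $P$, every block of the underlying undirected graph induces a game in $\mathcal C$. This property passes to subgames, and it is all that we use. In linear time [6], find a block $L$ that meets the other blocks in at most one vertex. If $L$ is a connected component, solve $P\cap L$ directly and $P\setminus L$ recursively.

Otherwise let $v$ be the shared vertex, let $i$ be its owner, and put $R:=(V\setminus L)\cup\{v\}$. Only Player $i$ can make a play leave $L$ or leave $R$. Hence $W_i(P\cap L)$ and $W_i(P\cap R)$ are contained in $W_i(P)$. Solve $P\cap L$. If $v\in W_i(P\cap L)$, then by Lemma 3.1(b) one recursive call on $P-_i\{v\}$ solves $P$.

If $v\in W_{\bar i}(P\cap L)$, solve $P\cap R$ recursively. We claim that $W_{\bar i}(P\cap R)\subseteq W_{\bar i}(P)$. Let $\bar i$ combine positional winning strategies for $P\cap L$ and $P\cap R$, starting in $W_{\bar i}(P\cap R)$. On each side, the play remains in the winning region of $\bar i$ for that side, so $\bar i$ is never stuck. Every simple cycle that can be traversed lies on one side, so its largest priority favours $\bar i$. The largest recurring priority of an infinite play is the largest priority of such a cycle, and the claim follows.

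We now know the winners on $R$, including the winner $j$ of $v$. By Lemma 3.1(b), $W_{\bar j}(P)=W_{\bar j}(P-_j\{v\})$. In the latter game, the remaining vertices of $L$ are disconnected from the rest and induce a game in $\mathcal C$. Solving it gives the winners on $L$.

Each case takes time $O(n^c)$ and makes one recursive call on a smaller game. □

## 6 Adding a Single Vertex

Lemma 3.2 also yields [3, Theorem 6.2], with a factor $d$ in place of $n$ in the solving time.

**Theorem 6.1.** *Let $\mathcal C$ be a hereditary class solvable in time $O(n^c)$ with $c\ge2$. Given a game $P$ and a vertex $v$ with $P\setminus\{v\}\in\mathcal C$, we can solve $P$ in time $O(dn^c)$.*

*Proof.* By determinacy, $A_\circ=A_\square=\{v\}$ satisfies (1) in every subgame containing $v$. All other subgames lie in $\mathcal C$. Run Algorithm 1 with this single pair, regarded as active while $v$ is present. As before, it is correct and makes at most $3d+1$ calls. □

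If $v$ is not given, then $n$ membership tests for $\mathcal C$ find a suitable vertex or show that none exists.

## 7 Conclusions

The theorems of [3] on joins, on joins with a single-player factor, on weak tournaments and on an added vertex all follow from one recursion. Apart from solvers for the base cases, it needs only pairs of sets that satisfy (1) in every subgame. Each pair costs a factor $O(d)$.

The substitution of single-player games into a tree, proposed at the end of [3], gives one such pair for each edge of the tree. Our bound is therefore not polynomial for those games. We do not know whether an equally elementary recursion solves them in polynomial time.
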